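\documentclass[11pt,oneside]{article}
\usepackage{palatino}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\hQ}{\hat{Q}}
\newcommand{\hv}{\hat{v}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\begin{document}
\title{\LARGE\bf Stochastic Fictitious Play beyond Turn-based Controllers:\\ An Exact Characterization and Infinite-Horizon Equilibrium}
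\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
This paper identifies the transition kernels for which epoch-based stochastic fictitious play with logit responses converges whenever every stage game is of zero-sum or potential type. Turn-based control was known to be sufficient. For a strongly connected aperiodic state graph and positive discount factors, the exact condition is that the transitions are additive across players, or that there are two players and one of them has two actions. For \emph{every} other such kernel, the beliefs almost surely fail to converge on an open set of zero-sum and identical-interest stage-payoffs. We also strengthen the conclusion. The earlier guarantee concerns smoothed finite-horizon equilibria in the last stages of each epoch, which are a vanishing fraction of the play. With explicit epoch lengths and temperatures that do not depend on the game, we show that the realized play is an $o(1)$-Nash equilibrium of the unperturbed infinite-horizon game at all but a vanishing fraction of the stages. This needs no reachability assumption and no timescale separation.

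\section{Introduction}

In a stochastic game \citep{Shapley53}, the actions of the players determine both their current payoffs and the game they will face next. Equilibrium is a more credible prediction for such games when simple adaptive behavior leads to it. For a strategic-form game played repeatedly, stochastic fictitious play approaches equilibrium in zero-sum and potential games \citep{HS02,HH05}, although fictitious play and its smoothed version can cycle in other games \citep{Shapley64,Jordan93,BH99}. With several states, continuation payoffs are added to the stage-payoffs, and they may destroy the structure on which convergence rests.

Most guarantees therefore require the entire stochastic game to be zero-sum or identical-interest; see, e.g., \citep{SZO22,DAS26}. \citet{Sayin22} allowed the two structures to coexist at different states, with player-dependent discount factors, provided that one player controls the transitions at each state. The players run stochastic fictitious play over epochs of growing length. The main theorem there says that, for each fixed $m$, the beliefs used $m$ stages before the end of an epoch converge to a Nash distribution of a finite-horizon game. For two players, \citet{Sayin23} obtained a payoff-based counterpart with a fixed episode length and a nonvanishing equilibrium error. Its general-sum case again assumes one controller per state.

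Additive transitions \citep{RTV85,FTV07} let all players influence the next state at once. \citet{PZO23} showed that, with at least three players, they are the transitions that preserve a polymatrix structure, and proved convergence of fictitious play for zero-sum games on star networks. Related conditions on the transitions underlie algorithms for zero-sum polymatrix games \citep{KP23,Ma26} and for games with potential stage-payoffs \citep{KP23b}. Preserving a structure is, however, only a sufficient condition for learning. These works do not determine the kernels for which stochastic fictitious play converges.

In this paper, we improve the theorem of \citet{Sayin22} in three ways.
\begin{itemize}
\item \emph{A larger class (Theorem \ref{thm:conv}).} The same dynamics converges under additive transitions, with any number of players and any state-by-state mixture of weighted potential and weighted zero-sum polymatrix games. It also converges in every two-player stochastic game in which one player has two actions.
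\item \emph{A matching converse (Theorem \ref{thm:fail}).} Every remaining kernel with a strongly connected aperiodic graph admits an open set of zero-sum and identical-interest stage-payoffs for which convergence fails almost surely. The kernel is given rather than designed, and it can be arbitrarily close to a turn-based one.
\item \emph{Equilibrium of the game actually played (Theorem \ref{thm:inf}).} Under a game-independent choice of the parameters, the time average of the largest gain from abandoning the learning rule tends to zero almost surely. Gains are measured in the original infinite-horizon game, over all history-dependent deviations.
\end{itemize}

The last two results are the main contributions. Theorem \ref{thm:conv} follows the backward induction of \citet{Sayin22}. For Theorem \ref{thm:fail}, we turn an arbitrary interaction in the kernel into a game whose Nash distributions are all unstable. The estimation error in the continuation payoffs is then too large for the usual results on avoidance of unstable points \citep{Pemantle90,BD96}, so we give a direct argument. For Theorem \ref{thm:inf}, we bound the total drift at each depth by the drift at the depth below. \citet{YAB26} control a similar drift through layer-dependent step sizes and obtain coarse correlated equilibria in general-sum games. Here one step-size sequence serves all depths.

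Section \ref{sec:game} sets up the games and Section \ref{sec:play} the dynamics. Section \ref{sec:main} contains the three theorems with their proofs. Section \ref{sec:disc} treats extensions and limitations, and Section \ref{sec:conc} concludes.

\section{Stochastic Games}\label{sec:game}

A stochastic game $\langle S,A,r,p,\gamma\rangle$ has a finite state set $S$ and $n\ge2$ players. Player $i$ has a finite action set $A^i$ with $|A^i|\ge2$, a stage-payoff $r^i:S\times A\to\mathbb R$, where $A=\prod_iA^i$, and a discount factor $\gamma^i\in[0,1)$. At stage $k=0,1,\ldots$, the players see the history $h_k=(s_0,a_0,\ldots,s_k)$ and choose actions independently. The next state has law $p(\cdot|s_k,a_k)$. Under a profile $\sigma$ of behavioral strategies, the continuation utility of Player $i$ is
\[
U^i(\sigma|h_k)=\E_\sigma\Big[\sum_{l\ge0}(\gamma^i)^l\,r^i(s_{k+l},a_{k+l})\,\Big|\,h_k\Big].
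\]
Put $\bar\gamma=\max_i\gamma^i$ and $R=\max_{i,s,a}|r^i(s,a)|/(1-\bar\gamma)$.

We call $s'$ a \emph{successor} of $s$ if $p(s'|s,a)>0$ for some $a$. The kernel is \emph{primitive} if the resulting directed graph is strongly connected and aperiodic. Equivalently, for some $N$, any two states are joined by a path with exactly $N$ edges.

Let $X=\prod_i\Delta(A^i)$, and let $X_0$ be its tangent space, in which each block sums to zero. We identify actions with unit vectors and extend functions on $A$ multilinearly. The \emph{mixed differences} of $f:A\to\mathbb R$ for players $i\ne j$ are the numbers
\[
\Delta_{ij}f=f(a^i-b^i,\,a^j-b^j,\,a^{-ij}),\qquad a,b\in A.
\]
They vanish for all pairs $i\neq j$ exactly when $f$ is \emph{additive}, i.e., of the form $\sum_jf_j(a^j)$.

\begin{definition}
The transitions are \emph{additive} if $p(s'|s,\cdot)$ is additive for all $s,s'$.
\end{definition}

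Turn-based controllers are the case with one summand at each state.

\subsection{Auxiliary Stage-Game Framework}

Continuation payoffs $v=(v^i(s'))_{i,s'}$ define at state $s$ the auxiliary game $\cT_sv$ with payoffs
\[
(\cT_sv)^i(a)=r^i(s,a)+\gamma^i\sum_{s'}p(s'|s,a)\,v^i(s').
\]
The set $\cQ_s=\{\cT_sv:\|v\|_\infty\le R\}$ is compact and convex, and its members have payoffs in $[-R,R]$.

\section{Stochastic Fictitious Play}\label{sec:play}

\subsection{Stochastic Fictitious Play for Repeated Games}

Consider a strategic-form game $Q=(Q^i)_i$ and beliefs $x\in X$. Player $i$ faces the payoff vector $q^i(x)=Q^i(\cdot,x^{-i})$. Her logit response at temperature $\tau>0$ is
\[
B^i_\tau(x,Q)(a^i)=\frac{\exp(Q^i(a^i,x^{-i})/\tau)}{\sum_{b^i}\exp(Q^i(b^i,x^{-i})/\tau)}.
\]
It maximizes expected payoff plus $\tau$ times entropy, so it is within $\tau\ln|A^i|$ of a best response. Other perturbations are treated in Section \ref{sec:disc}. When beliefs move toward actions drawn from these responses, their mean direction is
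\[
F(x,Q)=B_\tau(x,Q)-x.
\]
The zeros of $F(\cdot,Q)$ are the \emph{Nash distributions} of $Q$.

\subsection{Stochastic Fictitious Play for Stochastic Games}

Time is divided into epochs $t=1,2,\ldots$ of deterministic lengths $H_t$, and the state is never reset. The \emph{depth} of a stage is the number of later stages in its epoch. A stage with depth $m$ and state $s$ is a visit to the \emph{node} $(m,s)$. Depth $m$ has a temperature $\tau_m>0$.

Each node carries beliefs $\hpi_m(s)\in X$, payoff estimates $\hQ^i_m(s,\cdot)$, value estimates $\hv^i_m(s)$, and a counter $c_m(s)$. Initially these are uniform, $r^i(s,\cdot)$, $0$, and $0$, respectively. We set $\hv_{-1}=0$. Only the visited node is updated, as in Table \ref{tab}, and Player $i$ uses no payoffs other than her own. The choice $H_t=t$, $\tau_m=\tau$ gives the dynamics of \citet{Sayin22}. By induction, $\|\hv_m\|_\infty\le R$ and $\hQ_m(s)\in\cQ_s$ at all times.

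\begin{table}[ht]
\caption{A visit to node $(m,s)$ with counter $c=c_m(s)$}\label{tab}
\smallskip\hrule
\begin{enumerate}\itemsep0pt
\item Each Player $i$ draws $a^i$ from $b^i=B^i_{\tau_m}(\hpi_m(s),\hQ_m(s))$.
\item $\hpi_m(s)\gets\hpi_m(s)+\alpha_c\,(a-\hpi_m(s))$.
\item $\hv^i_m(s)\gets\hQ^i_m(s,b^i,\hpi_m^{-i}(s))$ for each $i$.
\item $\hQ_m(s)\gets\hQ_m(s)+\beta_c\,(\cT_s\hv_{m-1}-\hQ_m(s))$ and $c_m(s)\gets c+1$.
\end{enumerate}
\hrule
\end{table}

A Nash distribution of the finite-horizon game is a solution of
\begin{equation}\label{eq:ND}
Q_m(s)=\cT_sv_{m-1},\qquad \pi_m(s)=B_{\tau_m}(\pi_m(s),Q_m(s)),\qquad v^i_m(s)=Q^i_m(s,\pi_m(s)),
\end{equation}
with $v_{-1}=0$.

\section{Convergence Results}\label{sec:main}

We begin with the admissible stage games. Throughout, $C$ denotes a finite constant that may change from line to line.

\begin{definition}
A game $(u^i)_i$ is of \emph{potential type} if $(w^iu^i)_i$ has an exact potential for some weights $w^i>0$. It is of \emph{zero-sum type} if, for some weights $w^i>0$, we have $\Delta_{ij}(w^iu^i+w^ju^j)=0$ for all $i\ne j$.
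\end{definition}

Identical-interest games are of potential type. A \emph{zero-sum polymatrix} game has $u^i(a)=\sum_{j\ne i}u^{ij}(a^i,a^j)$ and $\sum_iu^i=0$; for $n=2$ this is any zero-sum game. It is of zero-sum type because $\Delta_{ij}(u^i+u^j)=\Delta_{ij}\sum_lu^l=0$. Both types are preserved, with the same weights, when each $u^i$ is changed by an additive function $\sum_jf^i_j(a^j)$. Indeed, mixed differences are unchanged, and a potential changes by $\sum_iw^if^i_i(a^i)$.

\begin{assumption}\label{as:game}
At least one of the following holds.
\begin{itemize}
\item[(a)] The transitions are additive, and each $r(s,\cdot)$ is of potential or zero-sum type. The type and the weights may depend on $s$.
\item[(b)] There are two players, and one of them has two actions.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:step}
The step sizes lie in $[0,1]$, with $\sum_c\alpha_c=\sum_c\beta_c=\infty$ and $\sum_c\alpha_c^2<\infty$.
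\end{assumption}

We use two published results.

\begin{fact}[{\citealp[Propositions 4.1 and 6.4, Theorem 5.7]{Benaim99}}]\label{fact:SA}
Let $F$ be a smooth vector field, and let $y_{j+1}=y_j+\alpha_j(F(y_j)+e_j+\xi_j)$ stay in a compact set $Y$. Suppose that $0\le\alpha_j\to0$, $\sum_j\alpha_j=\infty$, $e_j\to0$, and $\sum_j\alpha_j\xi_j$ converges. If $F$ has finitely many zeros in $Y$, and a $C^1$ function $V$ satisfies $\ip{\nabla V}{F}<0$ elsewhere in $Y$, then $y_j$ converges to a zero of $F$.
\end{fact}

\begin{fact}[\citealp{Ax71}]\label{fact:Ax}
Let $y_1,\ldots,y_d$, $d\ge1$, be complex power series in one variable that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(y_1,\ldots,y_d,e^{y_1},\ldots,e^{y_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.
\end{fact}

\subsection{Sufficiency}

The first lemma gives Lyapunov functions that are smooth in the payoffs as well as the beliefs. In case (a), they are the functions of \citet{HS02} and \citet{HH05}, adapted to our types and modified near the boundary. Case (b) is a smoothed analogue of the $2\times n$ result of \citet{Berger05}.

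\begin{lemma}\label{lem:V}
Under Assumption \ref{as:game}, for each $s$ and $\tau>0$ there is a $C^2$ function $V$ on $X\times\cQ_s$ with
\[
\ip{\nabla_xV(x,Q)}{F(x,Q)}\le-\|F(x,Q)\|^2 .
\]
For $\tau\le1$, the functions $V$, $B_\tau$ and their derivatives up to order two are bounded by $e^{C/\tau}$, where $C$ depends only on the stochastic game.
\end{lemma}

\begin{proof}
All entries of $b=B_\tau(x,Q)$ are at least $\delta=e^{-2R/\tau}/|A|$. Let $\psi$ be the $C^2$ function that equals $y\ln y$ for $y\ge\delta$ and has $\psi''=1/\delta$ below $\delta$. Put $\psi^i(x^i)=\tau\sum_{a^i}\psi(x^i(a^i))$. Its Hessian lies between $\tau I$ and $(\tau/\delta)I$ on the simplex. The vector $q^i-\nabla\psi^i(b^i)$ has equal entries, so
\[
d^i:=\ip{q^i-\nabla\psi^i(x^i)}{F^i}=\ip{\nabla\psi^i(b^i)-\nabla\psi^i(x^i)}{b^i-x^i}\ge\tau\|F^i\|^2 .
\]
For the same reason, $b^i$ attains the maximum in
\[
g^i:=\max_{\mu\in\Delta(A^i)}\{\ip{\mu}{q^i}-\psi^i(\mu)\}-\ip{x^i}{q^i}+\psi^i(x^i),
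\]
and this maximum equals $\tau\ln\sum_{a^i}e^{q^i(a^i)/\tau}$. Let a dot denote differentiation along $F$ with $Q$ fixed. Then
\begin{equation}\label{eq:gdot}
\dot g^i=-d^i+\ip{F^i}{\dot q^i}.
\end{equation}
In case (a), every $Q\in\cQ_s$ has the type and the weights of $r(s,\cdot)$.

\emph{Potential type.} Let $\Phi_Q$ be the potential of $(w^iQ^i)_i$ that vanishes at a fixed action profile. It is linear in $Q$. The function $V=\sum_iw^i\psi^i(x^i)-\Phi_Q(x)$ has $\dot V=-\sum_iw^id^i$.

\emph{Zero-sum type.} Grouping terms by pairs of players gives
\begin{equation}\label{eq:skew}
\sum_iw^i\sum_{j\ne i}Q^i(y^i,y^j,x^{-ij})=0\qquad(x\in X,\ y\in X_0).
\end{equation}
By \eqref{eq:gdot} and \eqref{eq:skew} with $y=F$, the function $V=\sum_iw^ig^i$ has $\dot V=-\sum_iw^id^i$.

\emph{Case (b).} Say $|A^1|=2$, and put $\bar q=Q^1(\cdot,b^2)$, which depends only on $(x^1,Q)$. Since $\Delta(A^1)$ is a segment, integrating $\bar q$ from one endpoint gives a smooth function $\Gamma(x^1,Q)$ with $\dot\Gamma=\ip{F^1}{\bar q}$. As $\dot q^1=\bar q-q^1$, equation \eqref{eq:gdot} shows that $g^1+\psi^1-\Gamma$ has derivative $-2d^1$. Let $\ell=1+C/\tau$ be a Lipschitz constant of $x^1\mapsto b^2$. The derivative of $\|F^2\|^2$ is at most
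\[
2\ell\|F^1\|\|F^2\|-2\|F^2\|^2\le\ell^2\|F^1\|^2-\|F^2\|^2.
\]
Hence $V=g^1+\psi^1-\Gamma+\tau\ell^{-2}\|F^2\|^2$ satisfies $\dot V\le-\tau\ell^{-2}\|F\|^2$.

In each case, rescaling $V$ gives the inequality. For $\tau\le1$, the scaling factor and all the functions above, with their derivatives up to order two, are bounded by polynomials in $1/\tau$ and $1/\delta$.
\end{proof}

Convergence to a point is usually obtained by assuming that equilibria are isolated. For logit responses this follows directly from Ax's theorem. We need it only as a tool and include the deduction for completeness.

\begin{lemma}\label{lem:finite}
For every game $Q$ and every $\tau>0$, the field $F(\cdot,Q)$ has finitely many zeros in $X$.
\end{lemma}

\begin{proof}
The zeros form a compact real-analytic subset of the relative interior of $X$. If it is infinite, it has a non-isolated point. By the curve selection lemma \citep{Loj65}, it then contains a nonconstant analytic arc $x(\cdot)$. Fix $o\in A$ and put $y_{i,a}=\ln(x^i(a)/x^i(o^i))$ for $a\in A^i$. Choose a maximal subfamily $y_1,\ldots,y_d$ that is linearly independent over $\mathbb Q$ modulo constants. Then $d\ge1$, and every $e^{y_{i,a}}$ is algebraic over $\mathbb K=\mathbb C(e^{y_1},\ldots,e^{y_d})$. So is $x^i(a)=e^{y_{i,a}}/\sum_be^{y_{i,b}}$, and hence so is $y_{i,a}=Q^i(a-o^i,x^{-i})/\tau$. Since $\mathbb K$ has transcendence degree at most $d$, this contradicts Fact \ref{fact:Ax}.
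\end{proof}

\begin{theorem}\label{thm:conv}
Suppose that Assumptions \ref{as:game} and \ref{as:step} hold, with arbitrary epoch lengths and temperatures. Let $\mathcal N$ be the set of nodes visited infinitely often. Almost surely:
\begin{itemize}
\item[(i)] If $(m,s)\in\mathcal N$, $m\ge1$, and $s'$ is a successor of $s$, then $(m-1,s')\in\mathcal N$. If $p$ is primitive and $H_t\to\infty$, then $\mathcal N$ contains every node.
\item[(ii)] At every node of $\mathcal N$, the estimates $(\hpi_m(s),\hQ_m(s),\hv_m(s))$ converge, and their limits satisfy \eqref{eq:ND}.
\end{itemize}
\end{theorem}

\begin{proof}
At a fixed depth, all action probabilities are bounded away from zero. Each visit to $(m,s)$ is therefore followed by a visit to $(m-1,s')$ with probability bounded away from zero. The conditional Borel--Cantelli lemma gives the first claim. If $p$ is primitive, every epoch with $H_t>m+N$ visits $(m,s)$ with conditional probability at least some $\delta_m>0$. When $H_t\to\infty$, the strong law for bounded martingale differences gives
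\begin{equation}\label{eq:visits}
\liminf_{t\to\infty}\ \frac1t\,\#\{\text{visits to $(m,s)$ in the first $t$ epochs}\}\ge\delta_m .
\end{equation}
This proves (i), without using Assumption \ref{as:game}.\footnote{Connectivity alone, as assumed in \citep{Sayin22}, does not ensure that all nodes are visited. With $H_t=t$, epoch $t$ ends at stage $t(t+1)/2-1$, which is never $1$ modulo $3$. On a deterministic three-cycle, one state is never seen at depth $0$.}

For each node, the sum of $\alpha_c(a-b)$ over its visits is an $L^2$-bounded martingale. Fix a sample path on which (i) holds and all these sums converge. We prove (ii) by induction on $m$.

Let $(m,s)\in\mathcal N$. By (i) and the induction hypothesis, $\cT_s\hv_{m-1}$ converges to $Q_m(s):=\cT_sv_{m-1}$; for $m=0$ it is constant. Since $\sum_c\beta_c=\infty$, we get $\hQ_m(s)\to Q_m(s)\in\cQ_s$. Indexed by visits, the beliefs thus obey the recursion in Fact \ref{fact:SA}, with field $F(\cdot,Q_m(s))$, noise $a-b$, and a vanishing error. By Lemmas \ref{lem:V} and \ref{lem:finite}, they converge to a Nash distribution $\pi_m(s)$ of $Q_m(s)$. Then $b\to\pi_m(s)$ as well, so $\hv^i_m(s)\to Q^i_m(s,\pi_m(s))$.
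\end{proof}

\subsection{Necessity}

For a game $u$ and $x\in X$, define the linear map $M(x):X_0\to X_0$ by
\[
(M(x)y)^i=\big(\diag x^i-x^i(x^i)^\top\big)\sum_{j\ne i}u^i(\cdot,y^j,x^{-ij}).
\]
At a Nash distribution $x$ of the scaled game $Lu$, the Jacobian of $F$ on $X_0$ is
\begin{equation}\label{eq:jac}
-I+(L/\tau)M(x).
\end{equation}
We call a linear map \emph{unstable} if it has an eigenvalue with positive real part. A Nash distribution is unstable if its Jacobian is.

The next lemma produces instability from any interaction. Its three-player case is in the spirit of the example of \citet{Jordan93}.

\begin{lemma}\label{lem:game}
Suppose that Assumption \ref{as:game}(b) fails, all $\gamma^i>0$, and $P:A\to\mathbb R$ is not additive. There are a zero-sum polymatrix game $z$ and $\epsilon\in\mathbb R$ such that the game $u^i=z^i+\epsilon\gamma^iP$ has a unique Nash equilibrium $x^\circ$, and $M(x^\circ)$ is unstable.
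\end{lemma}

\begin{proof}
We may add any function of $a^i$ to $z^i$ and subtract it from another player's payoff. Such a \emph{transfer} keeps $z$ zero-sum polymatrix. It affects neither $M$ nor the incentives of players other than $i$. By transfers we can make all actions outside a chosen subgame strictly dominated. The Nash equilibria are then those of the subgame, and the tangent space of the subgame is invariant under $M$ at these equilibria. It therefore suffices to work in a subgame. Label the players so that some mixed difference $\Delta_{12}P$ is nonzero.

\emph{Case $n=2$.} Choose a $3\times3$ subgame on which $P$ is not additive. Let $\xi,\zeta\in\mathbb R^2$ be orthonormal coordinates for the two mixed strategies, centered at the uniform distributions. Then $P=\xi^\top Y\zeta$ plus an affine function, with $Y\ne0$.

There is an orthogonal matrix $O$ for which $YO^\top$ is not symmetric. Otherwise, since orthogonal matrices span $\mathbb R^{2\times2}$, the product of $Y$ with every matrix would be symmetric, which forces $Y=0$. Take
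\[
z^1=-z^2=\xi^\top\big(O+\tfrac\epsilon2(\gamma^2-\gamma^1)Y\big)\zeta,
\]
and cancel each player's own linear term in $\epsilon\gamma^iP$ by a transfer. Up to terms that do not affect incentives,
\[
u^1=\xi^\top Z_+\zeta,\qquad u^2=-\xi^\top Z_-\zeta,\qquad Z_\pm=O\pm\lambda Y,\qquad\lambda=\tfrac\epsilon2(\gamma^1+\gamma^2).
\]

For $\lambda=0$, this zero-sum game has value $0$, and any nonzero $\xi$ or $\zeta$ can be exploited. So $(0,0)$ is its only equilibrium. By upper semicontinuity, all equilibria are interior for small $\lambda$. They satisfy $Z_+\zeta=Z_-^\top\xi=0$, so $(0,0)$ is still the only one.

At this point, $M$ maps $(\xi,\zeta)$ to $\frac13(Z_+\zeta,-Z_-^\top\xi)$. Hence $-9M^2$ is block diagonal, with first block
\[
Z_+Z_-^\top=I+\lambda(YO^\top-OY^\top)-\lambda^2YY^\top .
\]
The matrix in parentheses is skew-symmetric and nonzero, so this block has nonreal eigenvalues for small $\lambda\ne0$. Thus $M$ has an eigenvalue off the imaginary axis. Its trace is zero, so it is unstable.

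\emph{Case $n\ge3$.} Keep the two actions of Players 1 and 2 that appear in the nonzero mixed difference, and fix Players $4,\ldots,n$ at their actions there. For Player 3, keep her action there and one more. Use affine coordinates $x_1,x_2\in[-1,1]$ and $x_3$ for the three mixed strategies. Let $x_3=0$ be a fully mixed strategy so close to Player 3's first action that $\omega:=\partial_1\partial_2P(0)\ne0$. Take
\[
z^1=x_1x_3,\qquad z^2=-x_2x_3,\qquad z^3=x_3(x_2-x_1),
\]
and $z^i=0$ for $i>3$, and again cancel the own linear terms by transfers. With $P_i=\partial_iP-\partial_iP(0)$, the marginal payoffs $f_i=\partial_iu^i$ are
\[
f_1=x_3+\epsilon\gamma^1P_1,\qquad f_2=-x_3+\epsilon\gamma^2P_2,\qquad f_3=x_2-x_1+\epsilon\gamma^3P_3 .
\]
Choose $\epsilon$ small with $\epsilon\omega<0$. The origin is an equilibrium.

Let $x$ be any equilibrium. The three terms containing $\epsilon$ are bounded by $\eta=C|\epsilon|\|x\|$, which is uniformly small. If $x_3>\eta$, then $x_1=1$ and $x_2=-1$. This gives $f_3<0$ and so $x_3<0$, a contradiction. The case $x_3<-\eta$ is symmetric. Hence $|x_3|\le\eta$, so $x_3$ is interior, $f_3=0$, and $|x_1-x_2|\le\eta$.

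Optimality implies $x_if_i\ge0$. Also $P_1=\omega x_2+O(|x_3|)$, $P_2=\omega x_1+O(|x_3|)$, and $2x_1x_2=\|x\|^2+O(\eta^2)$. Therefore
\[
0\le x_1f_1+x_2f_2=\Big(\tfrac12\epsilon\omega(\gamma^1+\gamma^2)+O(\epsilon^2)\Big)\|x\|^2,
\]
which forces $x=0$.

At the origin, $M$ is a positive diagonal matrix times the Jacobian $Df(0)$. The latter has zero diagonal and determinant $\epsilon\omega(\gamma^1+\gamma^2)+O(\epsilon^2)\ne0$. So $M$ is a nonsingular real $3\times3$ matrix and has a nonzero real eigenvalue. Its trace is zero, so it is unstable.
\end{proof}

A vanishing error that reacts to the beliefs could stabilize an unstable point. The next lemma excludes this when the error has a suitable bound that is fixed in advance.

\begin{lemma}\label{lem:repel}
Let $x_*$ be an unstable Nash distribution of a game $Q$. Let $x_{j+1}=x_j+\alpha_j(a_j-x_j)$, with $\alpha_j=1/(j+1)$ and $x_0$ deterministic. Suppose that $a_j$ is $\cF_{j+1}$-measurable for a filtration $(\cF_j)$ and that, given $\cF_j$, it has a product law $b_j\in X$ with entries bounded below by a positive constant. Put $e_j=b_j-B_\tau(x_j,Q)$. Suppose that there are $\cF_0$-measurable $\bar e_j\ge0$ such that, almost surely,
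\[
\|e_j\|\le\bar e_j\ \text{ for all large }j,\qquad\liminf_{J\to\infty}\sqrt J\sum_{j\ge J}\alpha_j\bar e_j<\infty .
\]
Then $\Prob(x_j\to x_*)=0$.
\end{lemma}

\begin{proof}
Write $F=F(\cdot,Q)$ and $D=DF(x_*)$. Split $X_0=X_+\oplus X_-$ into the invariant subspaces of $D$ for the eigenvalues with positive and nonpositive real parts. There are $\kappa>0$ and an inner product making this splitting orthogonal such that $\ip z{Dz}\ge4\kappa\|z\|^2$ on $X_+$ and $\ip z{Dz}\le\kappa\|z\|^2$ on $X_-$. We use its norm, rescaling $\bar e_j$ if needed.

The function $\phi(z)=\|z_+\|-\|z_-\|$ is $2$-Lipschitz. If $\phi(z)\ge0$ and $\alpha>0$ is small, then $\|z\|\le2\|z_+\|$ and $\phi(z+\alpha Dz)\ge\phi(z)+2\kappa\alpha\|z_+\|$. Choose a convex neighborhood $U$ of $x_*$ on which $\|DF-D\|\le\kappa/4$. For $x,x'\in U$, $\phi(z)\ge0$, and small $\alpha$, it follows that
\begin{equation}\label{eq:cone}
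\phi\big(z+\alpha(F(x)-F(x'))\big)\ge\phi(z)+\alpha\big(\kappa\phi(z)-C_1\|x-x'-z\|\big)
\end{equation}
for a constant $C_1$.

Fix positive integers $j_0,C_0$, and define the events
\[
\Omega=\{x_j\in U\text{ and }\|e_j\|\le\bar e_j\text{ for all }j\ge j_0\},\qquad
\mathcal A_J=\Big\{\sum_{j\ge J}\alpha_j\bar e_j\le C_0/\sqrt J\Big\}\in\cF_0 .
\]
By a countable union, it suffices to show that $\Omega\cap\{\mathcal A_J\text{ infinitely often}\}$ is null.

Let $\ell\ge1$ be a Lipschitz constant of $F$, let $\theta=1/(16\ell)$, and put $J'=J+\lfloor\theta J\rfloor$. For large $J\ge j_0$, the sum $\theta_J=\sum_{J\le j<J'}\alpha_j$ lies in $[\theta/2,\theta]$. Fix a unit vector $u\in X_+$ and a constant $K$ to be chosen. Put $u_j=Ku/\sqrt J$ for $J\le j<J'$ and $u_j=0$ afterwards. Consider
\[
\cE_\pm=\Big\{\sup_{k\ge J}\Big\|\sum_{j=J}^k\alpha_j(a_j-b_j\mp u_j)\Big\|\le C_2/\sqrt J\Big\}.
\]

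\emph{Both events have conditional probability bounded away from zero.} For large $J$ we have $b_j\pm u_j\in X$. Change the measure so that $a_j$ has conditional law $b_j\pm u_j$ for $J\le j<J'$. Under the new measure the sum above is a martingale, and $\sum_{j\ge J}\alpha_j^2\le1/J$. By Doob's inequality, $\cE_\pm$ then has conditional probability at least $1/2$ given $\cF_J$, for a constant $C_2$ independent of $K$ and $J$. The likelihood ratio has at most $J$ factors, each with conditional second moment at most $e^{CK^2/J}$. The Cauchy--Schwarz inequality gives
\[
\Prob(\cE_\pm|\cF_J)\ge\tfrac14e^{-CK^2}.
\]

\emph{At most one of them is compatible with staying in $U$.} Suppose that two sample paths $(x_j)$ and $(x_j')$ in $\Omega\cap\mathcal A_J$ have $x_J=x_J'$, with the first in $\cE_+$ and the second in $\cE_-$. Define $z_J=0$ and $z_{j+1}=z_j+\alpha_j(F(x_j)-F(x_j'))+2\alpha_ju_j$. Then
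\[
\|x_j-x_j'-z_j\|\le\varrho:=2(C_0+C_2)/\sqrt J\qquad(j\ge J).
\]
Put $\chi=2K\theta_J/\sqrt J$. Choose $K$, independently of $J$, so that $\chi\ge\varrho$ and $\kappa\chi/4\ge C_1\varrho$.

The maximum $\bar z$ of $\|z_j\|$ over $J\le j\le J'$ satisfies $\bar z\le\chi+(\bar z+\varrho)/16$, so $\bar z\le2\chi$. Hence $\|z_{J'}-\chi u\|\le3\chi/16$ and $\phi(z_{J'})\ge\chi/2$. By \eqref{eq:cone} and induction, $\phi(z_{j+1})\ge\phi(z_j)+\alpha_j\kappa\chi/4$ for all $j\ge J'$. This is impossible, because $z_j$ is bounded and $\sum_j\alpha_j=\infty$.

Thus, for each of the finitely many values of $x_J$, one of $\cE_\pm$ contains no path of $\Omega\cap\mathcal A_J$ with that value. Consequently $\Prob(\Omega|\cF_J)\le1-\frac14e^{-CK^2}$ on $\mathcal A_J$ for all large $J$. By L\'evy's zero--one law, $\Prob(\Omega|\cF_J)\to1$ almost surely on $\Omega$. The claim follows.
\end{proof}

\begin{theorem}\label{thm:fail}
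Let $p$ be primitive and not additive, let all $\gamma^i>0$, and suppose that $n\ge3$ or that both players have at least three actions. Fix any temperatures and any epoch lengths $H_t\to\infty$, and let $\alpha_c=\beta_c=1/(c+1)$. Then there is a state $s^\circ$ with the following property.

In the linear space of stage-payoffs that are zero-sum polymatrix at $s^\circ$ and identical-interest at all other states, there is a nonempty open set on which, almost surely, the beliefs $\hpi_1(s^\circ)$ do not converge. Nor does their distance to the set of solutions $\pi_1(s^\circ)$ of \eqref{eq:ND} tend to zero.
\end{theorem}

\begin{proof}
\emph{Step 1: the stage-payoffs.} Choose $s^\circ$ and $s'$ such that $P=p(s'|s^\circ,\cdot)$ is not additive. Since probabilities sum to one, we can take $s'\ne s^\circ$. Let $z,\epsilon,u,x^\circ$ be given by Lemma \ref{lem:game}. As $L\to\infty$, all Nash distributions of $Lu$ at temperature $\tau_1$ tend to $x^\circ$, since their limit points are Nash equilibria of $u$. By \eqref{eq:jac} and continuity of the spectrum, we can fix $L$ so that they are all unstable.

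Consider any zero-sum polymatrix game at temperature $\tau=\tau_0$, with a Nash distribution $x_*$. In the notation of Lemma \ref{lem:V}, put $W=\sum_ig^i$. Here $g^i$ is the Bregman divergence $\psi^i(x^i)-\psi^i(b^i)-\ip{\nabla\psi^i(b^i)}{x^i-b^i}$, and $d^i-g^i$ is the reverse divergence. The Hessian bounds give $d^i\ge(1+\delta)g^i$. Moreover, integrating \eqref{eq:skew} along a segment gives $\sum_i\ip{x_*^i-x^i}{q^i(x)-q^i(x_*)}=0$. Taking $\mu=x_*^i$ in the definition of $g^i$, we obtain
\begin{equation}\label{eq:W}
\dot W\le-(1+\delta)W,\qquad W(x)\ge\tfrac\tau2\|x-x_*\|^2 .
\end{equation}
Since $W$ vanishes at every Nash distribution, $x_*$ is unique.

Let $\bar v^i$ be Player $i$'s payoff at the Nash distribution of $Lz$ at temperature $\tau_0$. These numbers sum to zero. Define
\[
r^i(s^\circ,\cdot)=Lz^i-\bar v^i,\qquad r^i(s',\cdot)=L\epsilon,\qquad r^i(s,\cdot)=0\ \text{ for all other }s.
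\]
Then $v_0^i$ equals $L\epsilon$ at $s'$ and $0$ elsewhere. Hence $Q^i_1(s^\circ)=Lu^i-\bar v^i$, and all Nash distributions of $Q_1(s^\circ)$ are unstable.

Now perturb $r$ slightly within the stated linear space. At states other than $s^\circ$, the stage game is nearly constant, so its logit response is $\frac14$-Lipschitz. Its Nash distribution $x_*$ is unique, and \eqref{eq:W} holds with $W=\frac\tau2\|x-x_*\|^2$ and $\delta=\frac12$. By uniqueness and compactness, $v_0$ is continuous in $r$, and hence so is $Q_1(s^\circ)$. By compactness again, all Nash distributions of $Q_1(s^\circ)$ remain unstable in a neighborhood. Fix any $r$ in this neighborhood.

\emph{Step 2: the error at depth $0$.} Construct the play from independent random seeds, one for each node and counter value. Since $\hQ_0(s)=r(s,\cdot)$ always, the belief $y_c(s)$ and the value estimate $\tilde v_c(s)$ after $c$ visits to $(0,s)$ depend only on the depth-$0$ seeds. By \eqref{eq:W} and Taylor's formula, $W_c=W(y_c(s))$ satisfies
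\[
\E[W_{c+1}\,|\,y_0(s),\ldots,y_c(s)]\le\Big(1-\frac{1+\delta}{c+1}\Big)W_c+\frac C{(c+1)^2}.
\]
It follows that $\E W_c\le C/(c+1)$, and that $W_c+C\sum_{l\ge c}(l+1)^{-2}$ is a nonnegative supermartingale. The maximal inequality gives $\Prob(\sup_{c\ge l}W_c\ge\lambda^2)\le C/((l+1)\lambda^2)$. Integrating over $\lambda$ and using \eqref{eq:W}, we get $\E\sup_{c\ge l}\|y_c(s)-\pi_0(s)\|\le C/\sqrt{l+1}$. Since $\tilde v_c(s)$ is a Lipschitz function of $(y_{c-1}(s),y_c(s))$ for $c\ge1$, the variables
\[
\eta_l=\max_s\ \sup_{c\ge\delta_0l/2}\|\tilde v_c(s)-v_0(s)\|
\]
satisfy $\E\eta_l\le C/\sqrt{l+1}$. Here $\delta_0$ is the constant in \eqref{eq:visits}.

\emph{Step 3: depth $1$.} Let $x_j$ be the belief after $j$ visits to $(1,s^\circ)$. Let $\cF_j$ be generated by all depth-$0$ seeds and the history up to the start of visit $j+1$. The seed used at that visit is independent of $\cF_j$, so the action $a_j$ still has the prescribed conditional law $b_j$.

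Visit $l+1$ occurs after at least $l$ complete epochs. By \eqref{eq:visits}, for all large $l$, every depth-$0$ counter is then at least $\delta_0l/2$. After $j\ge1$ visits, $\hQ_1(s^\circ)$ is the arithmetic mean of the $j$ targets $\cT_{s^\circ}\hv_0$. Hence, almost surely, for all large $j$,
\[
\|b_j-B_{\tau_1}(x_j,Q_1(s^\circ))\|\le\bar e_j:=\frac1{\sqrt j}+\frac Cj\sum_{l<j}\eta_l .
\]
The first term absorbs the finitely many exceptional visits. The $\bar e_j$ are $\cF_0$-measurable, tend to zero almost surely, and satisfy $\E\bar e_j\le C/\sqrt j$. Fatou's lemma gives $\liminf_J\sqrt J\sum_{j\ge J}\alpha_j\bar e_j<\infty$ almost surely.

Since $\sum_j\alpha_j=\infty$ and $\sum_j\alpha_j(a_j-b_j)$ converges, any limit of $x_j$ is a Nash distribution of $Q_1(s^\circ)$. There are finitely many of these, and Lemma \ref{lem:repel} excludes each. Finally, a sequence with vanishing increments that approaches a finite set must converge. So $x_j$ does not approach this set.
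\end{proof}

Theorems \ref{thm:conv} and \ref{thm:fail} together give the characterization.

\begin{corollary}
Fix a primitive kernel, positive discount factors, temperatures, and epoch lengths $H_t\to\infty$. The following are equivalent.
\begin{itemize}
\item[(i)] The beliefs converge almost surely at every node, for all step sizes satisfying Assumption \ref{as:step} and all stage-payoffs that are zero-sum polymatrix or identical-interest at each state.
\item[(ii)] The same holds for all stage-payoffs of zero-sum or potential type at each state.
\item[(iii)] The transitions are additive, or there are two players and one of them has two actions.
\end{itemize}
\end{corollary}

\subsection{Equilibrium of the Infinite-Horizon Game}

When epochs grow, the stages of any bounded depth have density zero. Convergence at each fixed depth thus leaves a typical stage uncontrolled. To assess the entire play, view the dynamics as a profile $\hat\sigma$ of behavioral strategies, and define
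\[
\varepsilon_k=\max_i\ \sup_{\sigma^i}\big\{U^i(\sigma^i,\hat\sigma^{-i}|h_k)-U^i(\hat\sigma|h_k)\big\}.
\]
This is the smallest $\varepsilon$ for which continuing to learn is an $\varepsilon$-Nash equilibrium of the subgame after the realized history. It involves neither smoothing nor truncation, and a deviator is free to manipulate the others' learning.

\begin{theorem}\label{thm:inf}
Suppose that Assumption \ref{as:game} holds. Fix $\rho\in(\frac12,1)$, and let
\[
\alpha_c=\beta_c=(c+1)^{-\rho},\qquad\tau_m=(m+1)^{-2},\qquad H_t=\big\lceil\tfrac12\ln\ln(t+2)\big\rceil .
\]
There is a constant $C$, depending only on the game and $\rho$, such that from any initial state, almost surely,
\[
\frac1K\sum_{k<K}\varepsilon_k\le\frac C{\ln\ln K}\qquad\text{for all large }K.
\]
In particular, $\varepsilon_k\to0$ along a set of stages of density one.
\end{theorem}

\begin{proof}
Consider the first $T$ epochs. Put $H=H_T$ and $\Theta=\sum_{c<T}\alpha_c$, so that $T^{1-\rho}\le\Theta\le CT^{1-\rho}$. We write $\Lambda$ for any bound of the form $e^{CH^3}$, with $C$ independent of $T$ and of the depth. At depths $m<H$ we have $\tau_m\ge H^{-2}$. So the bounds in Lemma \ref{lem:V} are at most $\Lambda$, and all action probabilities are at least $e^{-CH^2}$.

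For each node $(m,s)$, define from the current estimates
\begin{align*}
b_m(s)&=B_{\tau_m}(\hpi_m(s),\hQ_m(s)),&\Psi^i_m(s)&=\hQ^i_m(s,b^i_m(s),\hpi^{-i}_m(s)),\\
F_m(s)&=b_m(s)-\hpi_m(s),&G_m(s)&=\cT_s\Psi_{m-1}-\hQ_m(s),
\end{align*}
and $\zeta_m(s)=\cT_s\hv_{m-1}-\cT_s\Psi_{m-1}$, where $\Psi_{-1}=0$. All are bounded by $C$. Without arguments, $F,G,\zeta$ and the step size $\alpha$ refer to the node being visited, just before its update. At a visit, the pair $(\hpi,\hQ)$ at that node moves by at most $C\alpha$, with conditional mean $\alpha(F,G+\zeta)$.

For such a quantity $Y$, let $[Y]_m$ be the expected sum of $\alpha Y$ over the depth-$m$ stages of the first $T$ epochs. A node is visited at most once per epoch, so $[1]_m\le|S|\Theta$ and $[\alpha]_m\le C$. Set $[Y]_{-1}=0$.

\emph{Step 1: stored values are accurate where they are used.} We have $\zeta=0$ at depth $0$. Let $m\ge1$, and put $\alpha_{-1}=1$. If node $(m-1,s')$ has counter $c'$, its last update moved it by at most $C\alpha_{c'-1}$. Thus
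\[
\|\hv_{m-1}(s')-\Psi_{m-1}(s')\|\le\Lambda\alpha_{c'-1},
\]
and this also holds for $c'=0$. Suppose that $s'$ is a successor of $s$. After a visit to $(m,s)$, the next stage visits $(m-1,s')$, with the same counter $c'$, with conditional probability at least $1/\Lambda$. Therefore
\[
\E\sum_{\text{visits to }(m,s)}\alpha_{c'-1}^2\le\Lambda\,\E\sum_{\text{visits to }(m-1,s')}\alpha_{c'-1}^2\le\Lambda\sum_{c\ge-1}\alpha_c^2 .
\]
Only successors enter $\zeta_m(s)$, and $\alpha\|\zeta\|\le\alpha^2+\|\zeta\|^2$. Hence $[\|\zeta\|]_m\le\Lambda$.

\emph{Step 2: drift at one depth controls the next.} The quantity $\|G_m(s)\|^2$ changes in two ways. At a visit to $(m,s)$, the vector $G$ becomes $(1-\alpha)G-\alpha\zeta$. By convexity, its squared norm changes by at most $-\alpha\|G\|^2+\alpha\|\zeta\|^2$. At a visit to a node of depth $m-1$, Taylor's formula bounds the expected change by $\Lambda\alpha(\|F\|+\|G\|+\|\zeta\|+\alpha)$, evaluated at that node. Telescoping over the stages and summing over $s$ gives
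\begin{equation}\label{eq:G}
[\|G\|^2]_m\le\Lambda\big(1+[\|F\|+\|G\|]_{m-1}\big).
\end{equation}
Let $V$ be the function of Lemma \ref{lem:V} for $s$ and $\tau_m$. The quantity $V(\hpi_m(s),\hQ_m(s))$ changes only at visits to $(m,s)$. Its expected change there is at most $-\alpha\|F\|^2+\Lambda\alpha(\|G\|+\|\zeta\|+\alpha)$. Telescoping again gives
\begin{equation}\label{eq:F}
[\|F\|^2]_m\le\Lambda\big(1+[\|G\|]_m\big).
\end{equation}

Put $y_m=(1+[\|F\|+\|G\|]_m)/\Theta$. Then $y_{-1}=1/\Theta\le y_m\le C$. The Cauchy--Schwarz inequality gives $[Y]_m^2\le|S|\Theta[Y^2]_m$. From \eqref{eq:G} we obtain $[\|G\|]_m/\Theta\le\Lambda y_{m-1}^{1/2}$, and then \eqref{eq:F} yields
\[
y_m\le\Lambda\,y_{m-1}^{1/4}\qquad(0\le m<H),
\]
with one $\Lambda$ for all $m$. Iterating, $y_m\le\Lambda^{4/3}\Theta^{-4^{-H}}$.

Let $e_k$ be the value of $\|F\|+\|G\|$ at stage $k$, and let $K_T=H_1+\cdots+H_T$. Every step size used so far is at least $T^{-\rho}$. Summing over the depths gives
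\begin{equation}\label{eq:e}
\E\sum_{k<K_T}e_k\le\Lambda\,T^{1-(1-\rho)4^{-H}}.
\end{equation}

\emph{Step 3: small drift makes deviations unprofitable.} Fix a history $h_k$, $k<K_T$, at a stage of depth $m$. Whatever actions are taken, the estimates at each depth $m'\le m$ stay unchanged until the epoch reaches that depth. So the values of $b$, $\Psi$, $F$ and $G$ met in the rest of the epoch are functions of the node that are determined by $h_k$. In particular, the opponents of a deviator follow a fixed Markov strategy until the epoch ends.

If Player $i$ uses the mixed action $\mu$ at such a node $(m',s)$, then
\[
(\cT_s\Psi_{m'-1})^i(\mu,b^{-i})=(\hQ^i+G^i)(\mu,b^{-i})=\hQ^i(\mu,\hpi^{-i})+O(\|F\|+\|G\|).
\]
The term $\hQ^i(\mu,\hpi^{-i})$ is at most $\Psi^i_{m'}(s)+\tau_{m'}\ln|A^i|$, and it equals $\Psi^i_{m'}(s)$ when $\mu=b^i$. Telescope these relations to the end of the epoch, once under the deviation and once under $\hat\sigma$. Later payoffs contribute at most $R\bar\gamma^{m+1}$ in absolute value to each utility. Also, any path through the rest of the epoch is at most $(e^{CH^2})^H\le\Lambda$ times as likely under the deviation as under $\hat\sigma$. We obtain
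\[
\varepsilon_k\le\theta_m+\Lambda\,\E_{\hat\sigma}\Big[\sum_{l=0}^me_{k+l}\,\Big|\,h_k\Big],\qquad
\theta_m:=2R\bar\gamma^{m+1}+\ln|A|\sum_{l=0}^m\bar\gamma^{\,l}\tau_{m-l}.
\]
Note that $\sum_m\theta_m<\infty$.

\emph{Step 4: the almost sure bound.} Let $\varepsilon_k'=\max\{\varepsilon_k-\theta_m,0\}$, where $m$ is the depth of stage $k$. This does not depend on $T$. We have $4^H\le4(\ln(T+2))^{\ln2}$, $1-\ln2>\frac14$, and $\ln\Lambda=O((\ln\ln T)^3)$. By Step 3 and \eqref{eq:e}, for large $T$,
\[
\E\sum_{k<K_T}\varepsilon_k'\le\Lambda\,T^{1-(1-\rho)4^{-H}}\le T\exp\big(-(\ln T)^{1/4}\big).
\]
Apply Markov's inequality and the Borel--Cantelli lemma along $T=2^j$. Almost surely, $\sum_{k<K_T}\varepsilon_k'\le T$ for all large such $T$. By monotonicity,
\[
\sum_{k<K_T}\varepsilon_k\le\Big(2+\sum_m\theta_m\Big)T\qquad\text{for all large }T.
\]
If $K_{T-1}<K\le K_T$, then $T\sim2K/\ln\ln K$. This completes the proof.
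\end{proof}

\section{Discussion}\label{sec:disc}

We record two extensions of Theorem \ref{thm:conv} and then the questions that remain.

\textbf{Other Perturbations:} \citet{Sayin22} permits smooth perturbations $\eta^i$ other than entropy and relies on isolated equilibria. Suppose that each $\eta^i$ is $C^2$ in the interior of the simplex, has negative definite Hessian on the tangent space, and has a gradient that blows up at the boundary. Then Theorem \ref{thm:conv} holds whenever the games $Q_m(s)$ arising in \eqref{eq:ND} have finitely many Nash distributions. Indeed, the responses at each depth are $C^1$ and lie in a compact subset of the interior, and so, eventually, do the beliefs at a node of $\mathcal N$. On such a set, the computations of Lemma \ref{lem:V} with $\psi^i=-\tau\eta^i$ give a $C^1$ strict Lyapunov function. Fact \ref{fact:SA} also holds for $C^1$ fields, and the rest of the proof is unchanged.

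\textbf{Payoff-based Dynamics:} In the episodic individual $Q$-learning of \citet{Sayin23}, which builds on \citet{LC05}, players see neither the model nor the others' actions. At node $(m,s)$, Player $i$ stores $\hat q^i\in\mathbb R^{A^i}$, initially zero, and plays $b^i\propto\exp(\hat q^i/\tau_m)$. She sets $\hv^i_m(s)=\ip{b^i}{\hat q^i}$. She then moves $\hat q^i(a^i)$ toward $r^i(s,a)+\gamma^i\hv^i_{m-1}(s')$ with step $\min\{1,\alpha_c/b^i(a^i)\}$, where $s'$ is the next state. The discounted general-sum guarantee of that paper extends from two players with turn-based control to $n$ players with additive transitions.

\begin{proposition}
Under Assumptions \ref{as:game}(a) and \ref{as:step}, almost surely, the strategies $b$ and values $\hv$ of these dynamics converge at all nodes visited infinitely often, and their limits solve \eqref{eq:ND}.
\end{proposition}

\begin{proof}
The estimates stay in $[-R,R]$. So Theorem \ref{thm:conv}(i) holds as before, and the truncation of the step is eventually inactive. Use induction on $m$, and put $Q=\cT_sv_{m-1}$. At $(m,s)$, the update has mean field $\dot{\hat q}^i=Q^i(\cdot,b^{-i})-\hat q^i$, a vanishing error, and bounded martingale noise. Its projection onto $X_0$ is autonomous, and the zeros of the projected field correspond bijectively to the Nash distributions of $Q$.

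We use the Lyapunov functions of \citet{CGM15} and \citet{LPS21}. For potential type, $\tau_m\sum_iw^i\ip{b^i}{\ln b^i}-\Phi_Q(b)$ has derivative
\[
-\tau_m^{-1}\sum_iw^i\ip{\dot{\hat q}^i}{(\diag b^i-b^i(b^i)^\top)\dot{\hat q}^i}.
\]
For zero-sum type, fix a Nash distribution $x_*$. By the integrated form of \eqref{eq:skew}, the function $\sum_iw^i\mathrm{KL}(x_*^i\|b^i)$ has derivative $-\sum_iw^i\ip{b^i-x_*^i}{\ln b^i-\ln x_*^i}$. Both derivatives are negative away from the zeros of the projected field. By Fact \ref{fact:SA} and Lemma \ref{lem:finite}, $b$ converges to a Nash distribution $\pi$. Applying Fact \ref{fact:SA} to the linear field $Q^i(\cdot,\pi^{-i})-\hat q^i$ gives $\hat q^i\to Q^i(\cdot,\pi^{-i})$. Hence $\hv_m^i(s)\to Q^i(\pi)$.
\end{proof}

\textbf{Faster Epoch Growth:} The rate in Theorem \ref{thm:inf} is slow because each depth costs a fourth root, and we do not claim that it is optimal. Theorems \ref{thm:conv} and \ref{thm:fail} cover the original schedule $H_t=t$. We do not know whether the average deviation gain vanishes under that schedule.

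\textbf{Stationarity and Step Sizes:} The equilibria in Theorem \ref{thm:inf} need not be stationary. Computing approximate stationary equilibria is PPAD-hard already for turn-based games \citep{DGZ23}. Theorem \ref{thm:fail} is proved for the classical averaging step sizes, which suffices for the characterization. We leave open its extension to all step sizes in Assumption \ref{as:step}.

\section{Conclusion}\label{sec:conc}

For stochastic games that mix competitive and cooperative states, additivity of the transitions is what guarantees convergence of epoch-based stochastic fictitious play. Outside two-player games in which one player has two actions, any interaction in a primitive kernel can be amplified into almost sure nonconvergence. Under the same sufficient conditions, slowly growing epochs and depth-dependent temperatures make the learning rule itself asymptotically self-enforcing in the infinite-horizon game, at all but a vanishing fraction of the stages.

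\end{document}
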